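\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,latexsym,cite}

\newcommand{\eqdef}{\triangleq}
\newcommand{\lcf}{\operatorname{lcf}}
\newcommand{\wH}{\mathrm{w_H}}
\newcommand{\La}{\Lambda^{(1)}}
\newcommand{\Lb}{\Lambda^{(2)}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}[1][Proof]%
 {\begin{trivlist}\item[]{\bfseries #1:} }%
 {\hfill$\Box$\end{trivlist}}

\begin{document}
\sloppy

\title{A Short Proof of the\\ Reverse Berlekamp-Massey Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof that the reverse Berlekamp-Massey algorithm of
Yu and Loeliger solves the partial-inverse problem, for a general
modulus $m(x)$ over any field. The proof fixes an arbitrary nonzero
polynomial that meets the remainder condition and shows that the
algorithm never exceeds its degree. It needs no minimality of
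intermediate results, no B\'ezout identity, and no module basis.
\end{abstract}

\section{Introduction}
\label{sec:Intro}

This note concerns the following problem of Yu and Loeliger \cite{YL13}.

\begin{trivlist}\item[]{\bfseries Partial-Inverse Problem:}
Given are a field $F$, nonzero $b(x),m(x)\in F[x]$ with
$\deg b(x)<\deg m(x)$, and an integer $d$ with $1\le d\le\deg m(x)$.
Call $\Lambda(x)\in F[x]$ \emph{admissible} if $\Lambda(x)\neq 0$ and
\begin{equation}\label{eqn:Adm}
\deg\big(b(x)\Lambda(x)\bmod m(x)\big)<d.
\end{equation}
The task is to compute an admissible polynomial of least degree.
\hfill$\Box$
\end{trivlist}

Both inversion modulo $m(x)$ and the decoding of Reed-Solomon codes up
to half the minimum distance lead to this problem. The main result of
\cite{YL13} is that it is solved by an algorithm resembling that of
Berlekamp and Massey \cite{Berlekamp,Massey}. The approach was developed
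further in \cite{YL16} and extended to several simultaneous conditions
in \cite{YL18}. Closely related problems are solved by the Euclidean
algorithm \cite{Sugiyama,McElieceShearer,GG,BO} and by reducing a module
basis \cite{Fitzpatrick,Nielsen,NST}.

We reprove the main result of \cite{YL13} for the unchanged algorithm,
including the degree bound and the uniqueness of the solution. The
difficulty is to show that the output has least degree. Our observation
is that the desired inequality can serve as its own induction
hypothesis: if the two polynomials held by the algorithm do not exceed
the degree of some admissible polynomial, then neither does the next
one. This replaces the structural statements from which earlier proofs
deduce minimality.

Section~\ref{sec:Remarks} contains remarks on the problem and on those
proofs. Section~\ref{sec:Alg} states the algorithm and the theorem, and
Section~\ref{sec:Decoding} applies them to decoding. The proof occupies
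Sections \ref{sec:Key} and~\ref{sec:Proof}, which do not depend on
Section~\ref{sec:Decoding}. The appendix covers polynomial remainder
codes.

As to notation, we write $N\eqdef\deg m(x)$ and $\deg 0\eqdef-\infty$,
and $\lcf$ stands for the leading coefficient. All congruences are
modulo $m(x)$, while ``$\bmod$'' always denotes a remainder. From now
on, the argument $x$ is usually dropped.

\section{Remarks}
\label{sec:Remarks}

\subsection{On the Problem}
\label{sec:RemarksProblem}

\begin{enumerate}
\item A solution exists, since $m$ is admissible.
\item It is unique up to a nonzero constant factor. Indeed, the
polynomials that satisfy (\ref{eqn:Adm}) form a vector space, so the
difference of two distinct monic solutions would be admissible and of
smaller degree.
\end{enumerate}

\subsection{On Earlier Proofs}
\label{sec:Earlier}

We compare with three established ways of proving minimality.

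\begin{enumerate}
\item The proof in \cite{YL13} shows that the newly computed polynomial
is a ``minimal partial inverse'' at every swap. This property is passed
on by a Degree Change Lemma and its corollary. The algorithm is
rewritten with an inner loop and nine assertions, and the very first
update, the first update after a swap, and the remaining updates are
treated separately.

\item One may group the updates into polynomial divisions and appeal to
the extended Euclidean algorithm \cite{McElieceShearer},
\cite[Sec.~5.7]{GG}. One then tracks a second B\'ezout coefficient,
proves a determinant identity, and concludes that the output divides
every competitor of small degree. Bras-Amor\'os and O'Sullivan \cite{BO}
work with single-term updates directly. They also use the determinant,
and they identify the output with the error locator by coprimality.

\item One may show that the algorithm maintains a basis of the module
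$\{(\Lambda,r): b\Lambda\equiv r\}$ and that the final basis is reduced
for a suitable order, and then expand a competitor in this basis
\cite{Fitzpatrick,Nielsen}. Nielsen \cite{Nielsen} proves in this way
an algorithm with similar updates and a different stopping rule.
\end{enumerate}

The proof below uses no intermediate minimality, no coprimality, and no
basis. It treats all passes through the loop alike.

\section{The Algorithm}
\label{sec:Alg}

The following is the algorithm of \cite[Sec.~III]{YL13}, with its
conditional statements each written on a single line.

\begin{trivlist}\item[]{\bfseries Reverse Berlekamp-Massey Algorithm:}\\
\textbf{Input:} an instance $b,m,d$ of the Partial-Inverse Problem.
\begin{tabbing}
1234\=123\=\kill
1\>\textbf{if} $\deg b<d$ \textbf{return} $1$\\
2\>$\La:=0,\ d_1:=N,\ \kappa_1:=\lcf m$\\
3\>$\Lb:=1,\ d_2:=\deg b,\ \kappa_2:=\lcf b$\\
4\>\textbf{loop begin}\\
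5\>\>$\La:=\kappa_2\La-\kappa_1x^{d_1-d_2}\Lb$\\
6\>\>$d_1:=\deg(b\La\bmod m)$\\
7\>\>\textbf{if} $d_1<d$ \textbf{return} $\La$\\
8\>\>$\kappa_1:=\lcf(b\La\bmod m)$\\
9\>\>\textbf{if} $d_1<d_2$ \textbf{swap}
     $(\La,d_1,\kappa_1)$, $(\Lb,d_2,\kappa_2)$\\
10\>\textbf{end}\`$\Box$
\end{tabbing}
\end{trivlist}

\begin{theorem}[Yu and Loeliger]\label{thm:Main}
On every instance of the Partial-Inverse Problem, the algorithm stops
and returns an admissible polynomial $\Lambda$ of least degree. This
solution is unique up to a nonzero constant factor, and
\begin{equation}\label{eqn:Bound}
\deg\Lambda\le N-d.
\end{equation}
Moreover, each execution of line~6 strictly decreases $d_1$.
\end{theorem}

The last statement justifies the faster form of lines 6--8 given in
\cite{YL13}. That form inspects the coefficients of $b\La\bmod m$ one at
a time, from $x^{d_1-1}$ down to $x^d$. It takes the new $d_1$ and
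$\kappa_1$ from the first nonzero one, and returns $\La$ if there is
none.

\section{Decoding Reed-Solomon Codes}
\label{sec:Decoding}

The link to decoding is \cite[Theorem~1]{YL13}, which is stated there
without proof. We include a proof for completeness and claim no novelty
for it; see \cite{Gao,YLprc} for related arguments.

Let $m=\prod_{\ell=0}^{n-1}(x-\beta_\ell)$ with distinct
$\beta_\ell\in F$, and let $1\le k\le n$. Write the received word as
$y=c+e$, and let $Y$, $C$, and $E$ be the polynomials of degree less
than $n$ that interpolate $y$, $c$, and $e$ at the points $\beta_\ell$.
Then $Y=C+E$, and $c$ being a codeword means $\deg C<k$. The error
locator is
\begin{equation}\label{eqn:Locator}
\Lambda_e\eqdef\prod_{\ell:\,e_\ell\neq0}(x-\beta_\ell)=m/\gcd(E,m).
\end{equation}
Its degree is the Hamming weight $\wH(e)$.

\begin{theorem}[Alternative Key Equation]\label{thm:Key}
Let $t$ be a real number with $\deg\Lambda_e\le t\le(n-k)/2$. A
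polynomial $\Lambda$ with $\deg\Lambda\le t$ satisfies
\begin{equation}\label{eqn:Key}
\deg(Y\Lambda\bmod m)<n-t
\end{equation}
if and only if it is a multiple of $\Lambda_e$.
\end{theorem}

\begin{pf}
We have $\deg(C\Lambda)<k+t\le n-t$. Hence
\begin{equation}\label{eqn:Split}
Y\Lambda\bmod m=C\Lambda+(E\Lambda\bmod m),
\end{equation}
and (\ref{eqn:Key}) holds if and only if $E\Lambda\bmod m$ has degree
less than $n-t$. This remainder is a multiple of $\gcd(E,m)$, whose
degree is at least $n-t$. So (\ref{eqn:Key}) holds if and only if $m$
divides $E\Lambda$, that is, if and only if $m/\gcd(E,m)$
divides~$\Lambda$.
\end{pf}

Suppose now that $\wH(e)\le t=(n-k)/2$. If $Y=0$, then
Theorem~\ref{thm:Key} with $\Lambda=1$ gives $e=0$. Otherwise, run the
algorithm with $b=Y$ and $d=\lceil(n+k)/2\rceil$, so that
(\ref{eqn:Adm}) is equivalent to (\ref{eqn:Key}). Since $\Lambda_e$ is
admissible, the output $\Lambda$ has degree at most $\deg\Lambda_e$. By
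Theorem~\ref{thm:Key}, it is a nonzero constant times $\Lambda_e$, and
(\ref{eqn:Split}) yields
\begin{equation}\label{eqn:Recover}
C=(Y\Lambda\bmod m)/\Lambda.
\end{equation}

\section{Key Element of the Proof}
\label{sec:Key}

\begin{lemma}\label{lem:Cross}
Let $A,s,\Lambda,r\in F[x]$ with $A\neq0$, $s\equiv bA$, and
$r\equiv b\Lambda$. If $\deg\Lambda\le\deg A$ and $\deg s<\deg r$, then
\begin{equation}
N-\deg r\le\deg A.
\end{equation}
\end{lemma}

\begin{pf}
Since $\deg(\Lambda s)<\deg(Ar)$, the polynomial $Ar-\Lambda s$ is
nonzero and has degree $\deg A+\deg r$. It is also a multiple of~$m$.
\end{pf}

Cross-multiplication of this kind is classical. It occurs in the theory
of Pad\'e approximants and in the best-approximation property of
continued fractions, where a competitor is placed between two
consecutive denominators (see \cite{McElieceShearer,Schmidt}). It also
proves the Degree Change Lemma \cite[Lemma~2]{YL13}, an analogue of
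\cite[Theorem~1]{Massey} and the closest predecessor of
Lemma~\ref{lem:Cross}. That lemma requires $\Lambda$ to be a minimal
partial inverse with $\deg\Lambda\le N-\deg r$.

Lemma~\ref{lem:Cross} asks instead for $\deg\Lambda\le\deg A$. Since
$N-\deg r$ will be the degree of the next polynomial computed, the
conclusion of the lemma supplies this hypothesis for the later passes.

\section{Proof of the Algorithm}
\label{sec:Proof}

\begin{pf}[Proof of Theorem~\ref{thm:Main}]
Uniqueness was shown in Section~\ref{sec:RemarksProblem}. If
$\deg b<d$, the output $1$ is a solution and satisfies
(\ref{eqn:Bound}). So assume $\deg b\ge d$.

Fix any admissible $A$ and let $s\eqdef bA\bmod m$. We claim that every
pass through the loop begins with $N\ge d_1\ge d_2\ge d$ and with the
following assertions true.
\begin{list}{}{\setlength{\leftmargin}{3em}%
\setlength{\labelwidth}{2.5em}\setlength{\labelsep}{0.5em}}
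\item[(A.1)] For $i=1,2$, there is a polynomial
$r^{(i)}\equiv b\Lambda^{(i)}$ with degree $d_i$ and leading coefficient
$\kappa_i\neq0$.
\item[(A.2)] One of the sums $\deg\La+d_2$ and $\deg\Lb+d_1$ equals $N$,
and the other is smaller.
\item[(A.3)] $\deg\La\le\deg A$ and $\deg\Lb\le\deg A$.
\end{list}
This holds for the first pass, with $r^{(1)}=m$, $r^{(2)}=b$, and the
sums $-\infty$ and $N$.

Consider any pass that begins in this way, and let $\Lambda'$ and $d'$
be the values computed in lines 5 and~6. The polynomial
\begin{equation}
r'\eqdef\kappa_2r^{(1)}-\kappa_1x^{d_1-d_2}r^{(2)}
\end{equation}
is congruent to $b\Lambda'$. The two leading terms cancel by (A.1), so
$\deg r'<d_1\le N$. Thus $r'=b\Lambda'\bmod m$ and
\begin{equation}\label{eqn:Drop}
d'<d_1.
\end{equation}
The degrees of the two terms in line~5 are the two sums in (A.2), each
reduced by $d_2$. Thus
\begin{equation}\label{eqn:Deg}
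\deg\Lambda'=N-d_2.
\end{equation}
By (A.3) and $\deg s<d\le d_2$, Lemma~\ref{lem:Cross} applies to $\Lb$
and $r^{(2)}$ and gives $N-d_2\le\deg A$. Thus
\begin{equation}\label{eqn:Below}
\deg\Lambda'\le\deg A.
\end{equation}

If $d'\ge d$, the assertions hold again after line~8: (A.1) with $r'$ as
the new $r^{(1)}$, (A.2) by (\ref{eqn:Deg}) and (\ref{eqn:Drop}), and
(A.3) by (\ref{eqn:Below}). They are symmetric in the indices $1$ and
$2$, so they survive line~9, which restores $N\ge d_1\ge d_2\ge d$. This
proves the claim.

By (\ref{eqn:Drop}), the positive integer $d_1+d_2$ decreases from each
pass to the next, so some pass has $d'<d$ and returns $\Lambda'$. By
(\ref{eqn:Deg}), this polynomial is nonzero, hence admissible, and
satisfies (\ref{eqn:Bound}). The run does not depend on $A$, so
(\ref{eqn:Below}) holds for every admissible~$A$.
\end{pf}

The bookkeeping in (A.1) and (A.2) is not new. The cancellation behind
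(\ref{eqn:Drop}) is that of \cite[Lemma~1]{YL13}. Equation
(\ref{eqn:Deg}), which also appears in \cite{YL13}, is the usual degree
formula for Euclidean cofactors, and (A.2) is a symmetric form of
\cite[Proposition~1(6)]{BO}. The symmetry makes it unnecessary to ask
whether a swap has just occurred. The main saving comes from (A.3),
which together with Lemma~\ref{lem:Cross} turns this bookkeeping into a
proof of minimality.

\section{Conclusion}

The correctness of the reverse Berlekamp-Massey algorithm follows from a
single induction along its loop. Each update has degree $N-d_2$, and one
cross-multiplication shows that no admissible polynomial has smaller
degree. The first admissible polynomial that the algorithm meets is
therefore a solution.

\section*{Appendix: Polynomial Remainder Codes}

For a polynomial remainder code \cite{YLprc}, the modulus $m$ is a
product of pairwise coprime polynomials. By the Chinese remainder
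theorem, words correspond to polynomials of degree less than $N$, and
codewords to those of degree less than some $K$, $1\le K\le N$. Again we
have $Y=C+E$, and we put $\Lambda_f\eqdef m/\gcd(E,m)$.

The proof of Theorem~\ref{thm:Key} uses only the last expression in
(\ref{eqn:Locator}), and not the factorization of $m$. It therefore
applies with $N$, $K$, and $\Lambda_f$ in place of $n$, $k$, and
$\Lambda_e$: if $\deg\Lambda_f\le t\le(N-K)/2$ and $\deg\Lambda\le t$,
then
\begin{equation}
\deg(Y\Lambda\bmod m)<N-t
\end{equation}
holds if and only if $\Lambda_f$ divides $\Lambda$. In particular,
$\Lambda_f$ has least degree among the nonzero polynomials that satisfy
this inequality. This is \cite[Theorem~2]{YL13}.

As in Section~\ref{sec:Decoding}, if $Y\neq0$ and
$\deg\Lambda_f\le(N-K)/2$, the algorithm with $b=Y$ and
$d=\lceil(N+K)/2\rceil$ returns $\Lambda_f$ up to a nonzero constant
factor, and (\ref{eqn:Recover}) recovers~$C$.

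\end{document}
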